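# Variable selection for massive datasets: the exact cost of limited memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

A massive dataset is usually cut into $K$ blocks, each of which fits in primary memory. We determine how many additional observations this costs in variable selection. The model is linear, with $p$ independent normal covariates, a known log-concave error density, and $s=p^{\theta+o(1)}$ nonzero coefficients of equal known magnitude, $0<\theta<1$. The signal-to-noise ratio is fixed, and both $K$ and the block size are powers of $p$. Let $J$ be the Fisher information of the response density and $C$ the mutual information between signal and response. With any fixed number $L\ge2$ of passes, the sharp sample size for finding all but $o(s)$ of the relevant variables is
$$\max\Big\{\frac{s\log(p/s)}{C},\ \frac{2s\log\min(K,p/s)}{J}\Big\}.$$
We also find the sharp sample sizes for one pass and for divide-and-conquer with polynomially compressed block reports. The lower bounds allow unlimited computing time. They are attained by optimally weighted composite quantile screening, followed where needed by best subset search.

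*Keywords:* Massive dataset; Divide and conquer; Composite quantile regression; Variable selection; Memory constraint.

## 1. Introduction

When a dataset exceeds primary memory, most of it must be forgotten as it is read. The basic statistical question is whether the final answer can still be as good as an analysis of the entire dataset.

Jiang, Hu, Yu and Qian (2018) studied this question for the composite quantile regression (CQR) of Zou and Yuan (2008) and its weighted version (WCQR). They combine $K$ blockwise fits and select variables by voting. Their results give sufficient conditions on $K$ when the dimension $p$ is much smaller than the block size. They leave the case where $p$ exceeds the sample size $N$ for future work. In that case the Gram matrix that they save for each block is larger than the block itself. One must then ask what should be saved instead, and how large $K$ can be for any method.

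Without a memory limit, selection with $p>N$ is well understood. Information-theoretic thresholds are due to Wainwright (2009), Scarlett and Cevher (2017) and Reeves et al. (2019), among others. Marginal screening (Fan and Lv, 2008; Fletcher et al., 2009) needs more data. Gamarnik and Zadik (2022) and Bandeira et al. (2022) give evidence that the gap is computational.

Less is known under a memory limit. Steinhardt and Duchi (2015) obtained minimax rates for sparse regression when the memory is smaller than about one record. Sharan et al. (2019) and OpenAI (2026) proved one-pass lower bounds, up to constants, for dense regression with little or no noise. Braverman et al. (2016) and Dagan and Shamir (2018) obtained order bounds for distributed sparse estimation and correlation detection. Manoel et al. (2017) computed exact limits for streaming methods that retain only posterior marginals. To our knowledge, the sharp trade-off between memory and sample size in variable selection has not been determined.

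This paper makes three contributions, all under Conditions C1–C4 below. These require normal covariates, log-concave errors and coefficients of equal magnitude.

(1) We find the sharp sample size for divide-and-conquer, for one pass, and for any fixed number of passes. The memory may hold polynomially many complete records, and the procedure is otherwise arbitrary.

(2) We identify the largest harmless number of blocks. Two passes attain the full-sample threshold if and only if $K\le(p/s)^{J/(2C)+o(1)}$. No fixed number of further passes improves this.

(3) We show that screening with the optimal WCQR weights, followed by best subset search among the survivors, attains all these limits.

The main step is the lower bound. A record carries $C$ nats of information about the coefficients, but only $J/2$ of them can be retained until screening has made the data small enough to store. The proof uses many independent posterior draws, a device from spin glass theory. High-moment arguments for memory bounds go back to Raz (2017), and posterior draws also appear, to our recollection, in companion preprints to OpenAI (2026). We also use the rectangle property of communication protocols and the sectioned prior of Joseph and Barron (2012).

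Section 2 describes the procedures and states the lower bounds. Section 3 gives the matching method, and Section 4 evaluates the constants. Section 5 concludes. The proofs are in the Appendix.

## 2. Variable selection with limited memory

### *2.1. Model and conditions*

Consider
$$y_i=\mathbf x_i^\top\beta_0+\varepsilon_i,\qquad i=1,\dots,N. \tag{2.1}$$
Let $S$ be the support of $\beta_0\in\mathbb R^p$, and put
$$s=|S|,\qquad r=\lfloor p/s\rfloor,\qquad H=s\log r .$$
Logarithms are natural, and limits are taken as $p\to\infty$.

**C1.** The $\mathbf x_i$ are i.i.d. $\mathcal N(0,\mathbf I_p)$ and independent of the errors.

**C2.** The errors are i.i.d. with a fixed log-concave density $f$.

**C3.** Each nonzero entry of $\beta_0$ equals $\pm s^{-1/2}$, and $s=p^{\theta+o(1)}$ with $0<\theta<1$.

**C4.** $N/H\to\alpha\in(0,\infty)$, and $K=r^{\kappa+o(1)}$ with $0<\kappa<\theta/(1-\theta)$.

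Procedures may use $f$ and $s$. They output a set $\hat S$ with $|\hat S|\le s$. The *sensitivity* of a procedure is $\min_{\beta_0}E|\hat S\cap S|/s$, with the minimum over the vectors in C3. The procedure is *consistent* if its sensitivity tends to one.

Let $z=\mathbf x^\top\beta_0\sim\mathcal N(0,1)$, let $g$ be the density of $y=z+\varepsilon$, and write $h$ for differential entropy. Define
$$\psi(y)=E(z\mid y)=-\frac{g'(y)}{g(y)},\qquad J=E\psi(y)^2,\qquad C=h(g)-h(f).$$
Then $0<J/2<C<\infty$; see (A.3).

**Remark 2.1.** C2 covers normal, Laplace, logistic, uniform, exponential and $\chi^2(5)$ errors. It requires neither symmetry nor smoothness. The normalization $\|\beta_0\|=1$ only fixes the scale of $f$. The upper bound on $\kappa$ says that a block of $N/K$ records has polynomial size.

### *2.2. Procedures for massive datasets*

An *$L$-pass procedure* reads the records in order, $L$ times, and keeps a state of at most $Np/K$ bits. Each new state is an arbitrary measurable function of the old state, the current record and the step number. The output is a function of the last state. Thus the memory holds about one block. Factors $p^{o(1)}$, such as the word length, do not affect the results.

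A *divide-and-conquer (DC) procedure* splits the data into $K$ blocks whose sizes differ by at most one. Each block produces a report of prescribed length, which is an arbitrary measurable function of that block. The reports have at most $Np^{1-\eta}$ bits in total, for some fixed $\eta>0$. The output is a function of the reports. Voting on blockwise fits is an example.

Both kinds of procedure may use a random seed independent of the data.

### *2.3. Lower bounds*

Put $\bar\kappa=\min(\kappa,1)$ and
$$\alpha_{\rm full}=\frac1C,\qquad \alpha_{\rm multi}=\max\Big\{\frac1C,\frac{2\bar\kappa}{J}\Big\},\qquad \alpha_{\rm one}=\frac{2\bar\kappa}{J}+\frac{1-\bar\kappa}{C},\qquad \alpha_{\rm DC}=\frac2J. \tag{2.2}$$

**Theorem 2.1.** Assume C1–C4.

(a) If $\alpha<\alpha_{\rm full}$, no procedure is consistent, even with unlimited memory.

(b) If $\alpha<2\bar\kappa/J$ and $L$ is fixed, the sensitivity of every $L$-pass procedure tends to zero. Together with (a), no $L$-pass procedure is consistent when $\alpha<\alpha_{\rm multi}$.

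(c) If $\alpha<\alpha_{\rm one}$, no one-pass procedure is consistent.

(d) If $\alpha<\alpha_{\rm DC}$, the sensitivity of every DC procedure tends to zero.

**Remark 2.2.** Part (a) is the classical Fano bound and is included for comparison. When $1/C<\alpha<2\bar\kappa/J$, the data determine almost all of $S$, yet no fixed number of passes finds a positive fraction of it.

## 3. Weighted composite quantile screening

### *3.1. The screening method*

Let $b_q$ be the $\tau_q$-quantile of $g$, where $\tau_q=q/(Q+1)$ for $q=1,\dots,Q$. Put $\mathbf g=(g(b_1),\dots,g(b_Q))^\top$ and $\Omega_{qq'}=\min(\tau_q,\tau_{q'})-\tau_q\tau_{q'}$. Define
$$\mathbf w=\Omega^{-1}\mathbf g,\qquad \psi_Q(y)=\sum_{q=1}^Qw_q\{\tau_q-\mathbf 1(y<b_q)\}.$$
These are the weights used by Jiang et al. (2018), computed from the response density instead of the error density.

Since $E[\psi(y)\{\tau_q-\mathbf 1(y<b_q)\}]=g(b_q)$, the function $\psi_Q$ is the $L^2$ projection of $\psi$ on the centered step functions with knots $b_q$. Hence
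$$E\psi_Q(y)^2=E\,z\psi_Q(y)=J_Q:=\mathbf g^\top\Omega^{-1}\mathbf g,\qquad J_Q\to J\quad(Q\to\infty). \tag{3.1}$$

Write $f_v$ for the density of $\varepsilon+\sqrt v\,z$. The method has tuning constants $Q$, $\rho>0$ and $\delta\in(0,1)$.

Step 3.1: On the records assigned to screening, accumulate
$$T_j=\frac{\sum_ix_{ij}\psi_Q(y_i)}{\{\sum_i\psi_Q(y_i)^2\}^{1/2}},\qquad j=1,\dots,p, \tag{3.2}$$
with $0/0=0$. Keep $\mathcal A=\{j:|T_j|>\sqrt{2\rho\log r}\}$.

Step 3.2: On the records assigned to the search, store the responses and the columns in $\mathcal A$.

Step 3.3: Let $s'=\lfloor(1-\delta)s\rfloor$. Consider the vectors $\mathbf b$ supported in $\mathcal A$ with exactly $s'$ nonzero entries, each $\pm s^{-1/2}$. Output the support of a maximizer of
$$\sum_i\log f_{1-s'/s}(y_i-\mathbf x_i^\top\mathbf b).$$

With two passes, both stages use all records. With one pass, screening uses the first part of the data and the search uses the rest. When $\rho>1$, the method stops after Step 3.1 and outputs $\min(s,|\mathcal A|)$ elements of $\mathcal A$. This last version is also a DC procedure, since each block only reports $p+1$ sums.

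### *3.2. Optimality of the resulting procedure*

**Theorem 3.1.** Assume C1–C4. With suitable fixed $Q$ and $\rho$, and with $\delta\to0$ slowly enough, the method gives

(a) a consistent two-pass procedure if $\alpha>\alpha_{\rm multi}$;

(b) a consistent one-pass procedure if $\alpha>\alpha_{\rm one}$;

(c) a consistent DC procedure if $\alpha>\alpha_{\rm DC}$.

With unlimited memory, Step 3.3 applied to all columns is consistent if $\alpha>\alpha_{\rm full}$. Thus all four thresholds in (2.2) are sharp.

**Remark 3.1.** We have $\alpha_{\rm multi}=\alpha_{\rm full}$ exactly when $\kappa\le J/(2C)$. In contrast, $\alpha_{\rm one}>\alpha_{\rm full}$ for every $\kappa>0$. A DC procedure loses the whole factor $2C/J$ however small $\eta$ is, because a block does not know which columns will survive screening.

**Remark 3.2.** Step 3.1 takes linear time, whereas Step 3.3 is an exhaustive search. The theorem describes what limited memory permits, and makes no claim about running time.

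## 4. Numerical illustration

For $\mathcal N(0,\sigma^2)$ errors, $J=1/(1+\sigma^2)$ and $C=\frac12\log(1+\sigma^{-2})$. Table 1 evaluates (2.2) at $\kappa=1/2$, which is allowed when $\theta>1/3$.

Table 1: Sharp sample sizes in units of $s\log(p/s)$, and the largest harmless exponent.

| $\sigma^2$ | Entire data | Two or more passes | One pass | DC | $J/(2C)$ |
|---|---|---|---|---|---|
| 1 | 2.89 | 2.89 | 3.44 | 4.00 | 0.72 |
| 0.1 | 0.83 | 1.10 | 1.52 | 2.20 | 0.38 |
| 0.01 | 0.43 | 1.01 | 1.23 | 2.02 | 0.21 |

For every fixed $\kappa>0$, the relative cost of limited memory is unbounded as $\sigma\to0$.

## 5. Conclusion

Under C1–C4, the cost of a memory $K$ times smaller than the data is given exactly by (2.2). An optimal use of that memory is to screen with WCQR scores until the surviving columns fit, and then to keep those columns.

The results concern recovery of all but $o(s)$ variables in a fixed number of passes. The lower bound uses log-concavity through (A.2), so Student $t$ and Cauchy errors are not covered. Unequal coefficients and non-normal covariates also remain open.

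## Appendix

We write $I(\cdot\,;\cdot)$ for mutual information and $D(\cdot\|\cdot)$ for relative entropy. The symbol $\gamma$ denotes the standard normal law in the relevant dimension. We use the Donsker–Varadhan inequality
$$E_PF\le D(P\|P')+\log E_{P'}e^F. \tag{A.1}$$

Let $U$ have finite variance and entropy, and let $\xi\sim\gamma$ be independent of $U$. Then $v\mapsto h(U+\sqrt v\xi)$ is nondecreasing, concave and continuous on $[0,\infty)$. This standard fact follows from de Bruijn's identity and the lower semicontinuity of relative entropy.

**Lemma A.1.** Let $\chi$ satisfy $E\chi(y)^2=Ez\chi(y)=J_\chi>0$. Apply Step 3.1 with $\chi$ in place of $\psi_Q$ to $n\sim\alpha'H$ records, where $0<\rho<\alpha'J_\chi/2$. Then, uniformly in $\beta_0$,
$$E|S\setminus\mathcal A|=o(s),\qquad E|\mathcal A\setminus S|=o(sr^{1-\rho}).$$
The same holds if each $T_j$ is perturbed by at most $1/p$.

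**Proof.** For $j\notin S$, the variable $T_j$ is standard normal or zero given the responses. Hence $P(j\in\mathcal A)=O(r^{-\rho}/\sqrt{\log r})$.

For $j\in S$, the variable $x_{ij}-\beta_{0j}z_i$ is centered normal with variance at most one, and is independent of $(z_i,y_i)$. The law of large numbers gives $T_j^2/\log r\to\alpha'J_\chi>2\rho$ in probability. Neither estimate is affected by the perturbation. ∎

**Setup for the lower bounds.** Divide the first $sr$ columns into $s$ *sections* of size $r$. Let $S$ contain one uniformly chosen column from each section, independently, and put $\beta=s^{-1/2}\mathbf 1_S$. The sensitivity is at most the average of $|\hat S\cap S|/s$ under this prior. By fixing the seed, it suffices to treat deterministic procedures. The pairs $(z_i,y_i)$ are independent of $\beta$.

Put $\zeta=z-\psi(y)$. Given $y$, the density of $z$ is proportional to $e^{-z^2/2}f(y-z)$. By the Brascamp–Lieb (1976) inequality, any density equal to $e^{-z^2/2}$ times a log-concave function has variance at most one. Applying this to every exponential tilt gives
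$$E(e^{t\zeta}\mid y)\le e^{t^2/2},\qquad t\in\mathbb R. \tag{A.2}$$
Also $C=I(z;y)=E\,D(P_{z|y}\|\gamma)$ is finite, and centering gives
$$\Delta:=E\,D(P_{\zeta|y}\|\gamma)=C-J/2. \tag{A.3}$$
Here $\Delta>0$, because $E\zeta^2=1-J<1$.

Split the $N\sim\alpha H$ records into a fixed number $M$ of *segments*, each of size asymptotic to $N/M$. Consider a segment with $n$ records and design matrix $\mathbf X$. Let
$$\mathbf a=(\psi(y_i))_i,\qquad \boldsymbol\zeta=(\zeta_i)_i,\qquad \mathbf e=\mathbf a/\|\mathbf a\|,$$
with $\mathbf e=n^{-1/2}\mathbf 1$ if $\mathbf a=0$. Complete $\mathbf e$ measurably to an orthogonal matrix $(\mathbf e,\mathbf O)$, and put
$$\mathbf u=\mathbf X^\top\mathbf e,\qquad V=\mathbf O^\top\mathbf X.$$
Let $G$ consist of all responses and the vectors $\mathbf u$ of all segments. Then $G$ and $V$ determine the records of the segment. We have
$$\mathbf u^\top\beta=\|\mathbf a\|+\mathbf e^\top\boldsymbol\zeta,\qquad V\beta=\mathbf O^\top\boldsymbol\zeta. \tag{A.4}$$
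Given $\beta$ and the responses $\mathbf y$, the components of $\mathbf u$ and of the rows of $V$ orthogonal to $\beta$ are independent standard normals, independent of $\boldsymbol\zeta$. The matrices $V$ of different segments are independent given $(\beta,G)$.

Let $R$ be the density of $\mathbf O^\top\boldsymbol\zeta$ given $\mathbf y$, with respect to $\gamma$. Put $c=\alpha J/2$.

**Lemma A.2.** We have $I(\beta;G)\le cH+o(H)$. For each segment,
$$E\,D(P_{V|\beta,G}\|\gamma)\le n\Delta, \tag{A.5}$$
$$E\log R(V\beta)=n\Delta-o(n),\qquad E\{\log R(V\beta)-n\Delta\}_+=o(n). \tag{A.6}$$

**Proof.** Write $t=\mathbf e^\top\boldsymbol\zeta$ and $\mathbf v=\mathbf O^\top\boldsymbol\zeta$. By (A.3), $E\,D(P_{t,\mathbf v|\mathbf y}\|\gamma)=n\Delta$. By (A.4), the left side of (A.5) equals $E\,D(P_{\mathbf v|t,\mathbf y}\|\gamma)$. The chain rule therefore gives (A.5), and also
$$E\log R(V\beta)=n\Delta-d_n,\qquad d_n=E\,D(P_{t|\mathbf v,\mathbf y}\|\gamma).$$

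We show that $d_n=o(n)$. Let $\xi\sim\mathcal N(0,1)$ be independent of everything else. Since $Et^2\le1$,
$$\begin{aligned}
d_n&\le h(\xi)-h(t\mid\mathbf v,\mathbf y)\le h(t+\xi\mid\mathbf v,\mathbf y)-h(t\mid\mathbf v,\mathbf y)\\
&=h(\boldsymbol\zeta+\xi\mathbf e\mid\mathbf y)-h(\boldsymbol\zeta\mid\mathbf y)\le nE\,q(y_1,|e_1|).
\end{aligned}$$
Here $q(y,\sigma)$ is the increase in the entropy of $P_{\zeta|y}$ on adding $\sigma\xi$. The last step uses subadditivity of entropy and exchangeability.

The function $q(y,\sigma)$ decreases to zero as $\sigma\downarrow0$, and $Eq(y,1)<\infty$ because $C<\infty$. Moreover $|e_1|\le1$ and $Ee_1^2=1/n$. Dominated convergence gives $d_n=o(n)$.

Let $\bar R$ be the density of $\boldsymbol\zeta$ given $\mathbf y$ with respect to $\gamma$. Then $\log\bar R(\boldsymbol\zeta)$ is a sum of $n$ i.i.d. integrable variables with mean $\Delta$. Also $E\{R(\mathbf v)/\bar R(\boldsymbol\zeta)\}\le1$, so $E\{\log R(\mathbf v)-\log\bar R(\boldsymbol\zeta)\}_+\le1$. The $L^1$ law of large numbers completes the proof of (A.6).

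Finally, by (A.4) and convexity,
$$E\,D(P_{\mathbf u|\beta,\mathbf y}\|\gamma)=nJ/2+E\,D(P_{t|\mathbf y}\|\gamma)\le nJ/2+d_n.$$
The sum of these quantities over the segments bounds $I(\beta;G)$. ∎

In the next two lemmas, fix $c<\lambda_1<\lambda_2<1$, and let $\Xi$ be any further random element. The remainder terms are uniform over $\Xi$ and over the sets and projections considered.

**Lemma A.3.** Let $\mathcal T$ be a fixed set of sections, and let $S_{\mathcal T}$ be the part of $S$ in them. Let $\Lambda$ be a set of columns outside these sections, determined by $(G,\Xi,S_{\mathcal T})$, with $|\Lambda|\le sr^{1-\lambda_1}$. Then
$$\frac{E|S\cap\Lambda|}{s}\le\frac{I(\beta;\Xi\mid G)}{(\lambda_1-c)H}+o(1).$$

**Proof.** Fix $0<\rho<c$, and form $\mathcal A$ from all records with the score $\psi$. This set is a function of $G$. Replace it by the empty set if $|\mathcal A|>sr^{1-\rho}$. Lemma A.1 gives $E|S\cap\mathcal A|=s-o(s)$. Put
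$$w(j)=\max\{1,\ r^\rho\mathbf 1(j\in\mathcal A),\ r^{\lambda_1}\mathbf 1(j\in\Lambda)\}.$$

Let $P'$ be the law under which $\beta$ is independent of $(G,\Xi)$, with the same marginals. Integrating first over the sections outside $\mathcal T$, and then over those in $\mathcal T$, gives
$$E_{P'}\prod_{j\in S}w(j)\le\exp\{r^{\rho-1}sr^{1-\rho}+r^{\lambda_1-1}sr^{1-\lambda_1}\}=e^{2s}.$$
Now (A.1) yields
$$\{\rho E|S\cap\mathcal A|+(\lambda_1-\rho)E|S\cap\Lambda|\}\log r\le I(\beta;G)+I(\beta;\Xi\mid G)+2s.$$
Apply Lemma A.2 and let $\rho\uparrow c$. ∎

The same calculation, with $w(j)=r$ on $\hat S$ and $w(j)=1$ elsewhere, gives the Fano inequality
$$E|\hat S\cap S|\log r\le I(\beta;\hat S)+s. \tag{A.7}$$

**Lemma A.4.** Let $\mathbf P$ be an orthogonal projection determined by $(G,\Xi)$, of rank at most $m=\lceil sr^{1-\lambda_2}\rceil$. Then
$$E\|\mathbf P\beta\|^2\le\frac{7I(\beta;\Xi\mid G)}{(\lambda_1-c)H}+o(1).$$

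**Proof.** Put $\epsilon=1/\log r$, $\mathbf b=\mathbf 1_S$ and $d=\sum_{j\in S}P_{jj}$. The set $\Lambda_0=\{j:P_{jj}>\epsilon\}$ has size at most $m/\epsilon$, and $d\le\epsilon s+|S\cap\Lambda_0|$.

Include each section in $\mathcal T$ independently with probability $1/2$. Let $\mathbf b_1=\mathbf 1_{S_{\mathcal T}}$ and $\mathbf b_2=\mathbf b-\mathbf b_1$. Then
$$\|\mathbf P\mathbf b\|^2=d+4E_{\mathcal T}\langle\mathbf P\mathbf b_1,\mathbf b_2\rangle,\qquad E_{\mathcal T}\|\mathbf P\mathbf b_1\|^2=\tfrac14(\|\mathbf P\mathbf b\|^2+d).$$
Let $\Lambda_{\mathcal T}$ contain the columns $j$ outside $\mathcal T$ with $(\mathbf P\mathbf b_1)_j>\epsilon$. It has size at most $s/\epsilon^2$, and
$$\langle\mathbf P\mathbf b_1,\mathbf b_2\rangle\le\epsilon s+\tfrac12\|\mathbf P\mathbf b_1\|^2+\tfrac12|S\cap\Lambda_{\mathcal T}|.$$
Combining these relations gives
$$\|\mathbf P\mathbf b\|^2\le11\epsilon s+3|S\cap\Lambda_0|+4E_{\mathcal T}|S\cap\Lambda_{\mathcal T}|.$$
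For large $p$, Lemma A.3 applies to $\Lambda_0$ and to every $\Lambda_{\mathcal T}$. Divide by $s$ and take expectations. ∎

Now let the segments speak in cyclic order for $L$ rounds. At step $t$, the speaking segment announces a message $W_t$ of prescribed length, which is a function of its records and the earlier messages. Write $\Pi_t=(W_1,\dots,W_t)$ and $\Pi=\Pi_{LM}$.

**Proposition A.5.** Suppose that $c<\lambda\le1$ and that $\Pi$ has $B\le s^2r^{1-\lambda+o(1)}$ bits. Then
$$\limsup\frac{I(\beta;\Pi\mid G)}{H}\le\frac AM,$$
where $A$ depends only on $f,\alpha,\lambda$ and $L$.

**Proof.** Fix $c<\lambda_1<\lambda_2<\lambda$, and take $m$ as in Lemma A.4. Then $m\to\infty$ and $B/m=o(H)$. Put $I_t=I(\beta;\Pi_t\mid G)$. Fix $t$, and let $V$, $R$ and $n$ belong to the segment that speaks at step $t$.

*Step 1: an upper bound.* Given $G$, each value of a transcript imposes a separate condition on each segment. Hence the segments remain independent given $(\beta,G,\Pi_{l-1})$. If another segment speaks at step $l$, it follows that
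$$I(\beta;W_l\mid G,V,\Pi_{l-1})\le I(\beta,V;W_l\mid G,\Pi_{l-1})=I_l-I_{l-1}.$$
If the present segment speaks, the left side is zero. Summing over $l\le t$ gives $I(\beta;\Pi_t\mid G,V)\le I_{t-1}$. By (A.5), $I(\beta;V\mid G)\le n\Delta$. Therefore
$$I_t+I(\beta;V\mid G,\Pi_t)=I(\beta;V,\Pi_t\mid G)\le n\Delta+I_{t-1}. \tag{A.8}$$
We will show that $I(\beta;V\mid G,\Pi_t)$ is nearly $n\Delta$. This means that the message leaves almost all the information in $V$ behind.

*Step 2: posterior draws are nearly orthogonal.* Given $(G,\Pi_t,V)$, draw $\beta^1,\dots,\beta^m$ independently from the conditional law of $\beta$. Each $(\beta^j,G,\Pi_t,V)$ has the law of $(\beta,G,\Pi_t,V)$. Let $\mathbf P_j$ project on the span of $\beta^1,\dots,\beta^{j-1}$, and put $\phi_j=\|\mathbf P_j\beta^j\|^2$.

Apply Lemma A.4 to $\beta^j$ with $\Xi=(\Pi_t,V,\beta^1,\dots,\beta^{j-1})$. The earlier draws add no information once $(G,\Pi_t,V)$ is known. Thus (A.8) gives
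$$\bar\phi:=\max_jE\phi_j\le\frac{7(n\Delta+I_{t-1})}{(\lambda_1-c)H}+o(1). \tag{A.9}$$

*Step 3: a moment bound.* Fix $\mathbf y$, a vector $\omega\in\mathbb R^{n-1}$ and $0<\tau\le1$. Let $\boldsymbol\xi\sim\gamma$ and $\mathbf v=\mathbf O^\top\boldsymbol\zeta$. By the definition of $R$ and by (A.2),
$$\begin{aligned}
E\,R(\omega+\tau\boldsymbol\xi)&=\tau^{-(n-1)}E\exp\Big\{\frac{\|\mathbf v\|^2}2-\frac{\|\mathbf v-\omega\|^2}{2\tau^2}\Big\}\\
&\le\tau^{-n}E\exp\{\omega^\top\mathbf v-\|\omega\|^2/2\}\le\tau^{-n}.
\end{aligned} \tag{A.10}$$
Fix also the vectors $\beta^j$, and define
$$F(V)=\sum_{j:\ \phi_j\le1/2}\{\log R(V\beta^j)-n\phi_j\}.$$
Suppose for the moment that $V\sim\gamma$. Given $V\beta^1,\dots,V\beta^{j-1}$, the vector $V\beta^j$ is then normal, with mean $V\mathbf P_j\beta^j$ and covariance $(1-\phi_j)\mathbf I$. Also $(1-\phi)^{-n/2}\le e^{n\phi}$ for $0\le\phi\le1/2$. Successive conditioning and (A.10) give $E_\gamma e^F\le1$.

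*Step 4: a lower bound.* Return to the true law, and apply (A.1) conditionally on $(G,\Pi_t,\beta^1,\dots,\beta^m)$. The chain rule gives
$$\begin{aligned}
EF&\le E\,D(P_{V|G}\|\gamma)+I(V;\Pi_t\mid G)+I(V;\beta^1,\dots,\beta^m\mid G,\Pi_t)\\
&\le n\Delta+B\log2+m\,I(\beta;V\mid G,\Pi_t).
\end{aligned}$$
The first term is bounded by (A.5) and convexity. The last is bounded using the conditional independence of the draws.

On the other hand, $P(\phi_j>1/2)\le2\bar\phi$, so (A.6) gives
$$E\{\mathbf 1(\phi_j>1/2)\log R(V\beta^j)\}\le2n\Delta\bar\phi+o(n).$$
Using (A.6) again, $EF/m\ge n\Delta-(1+2\Delta)n\bar\phi-o(n)$. Consequently
$$I(\beta;V\mid G,\Pi_t)\ge n\Delta-(1+2\Delta)n\bar\phi-o(H). \tag{A.11}$$

*Step 5: iteration.* Put $x_t=\limsup I_t/H$ and $A_0=7\alpha(1+2\Delta)/(\lambda_1-c)$. Since $n/H\to\alpha/M$, relations (A.8), (A.9) and (A.11) give
$$x_t\le x_{t-1}+\frac{A_0}M\Big(x_{t-1}+\frac{\alpha\Delta}M\Big),\qquad x_0=0.$$
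Hence $x_{LM}\le(1+A_0/M)^{LM}\alpha\Delta/M\le e^{A_0L}\alpha\Delta/M$. ∎

**Proof of Theorem 2.1.** (a) For one record, $I(\beta;\mathbf x,y)=h(y\mid\mathbf x)-h(f)\le C$. The records are independent given $\beta$, so $I(\beta;\hat S)\le NC$. By (A.7), the sensitivity is at most $\alpha C+o(1)$.

(b) Take $M$ consecutive segments, and let each announce the memory state after it has been read. The transcript has at most $LMNp/K\le s^2r^{1-\bar\kappa+o(1)}$ bits and determines $\hat S$. Since $c<\bar\kappa$, Proposition A.5 applies with $\lambda=\bar\kappa$.

Now use Lemma A.3 with $\Xi=\Pi$, $\mathcal T=\emptyset$ and $\Lambda=\hat S$. The upper limit of the sensitivity is at most $A/\{M(\lambda_1-c)\}$. Let $M\to\infty$.

(c) By (b), we may assume $\alpha\ge2\bar\kappa/J$. Fix $0<c_1<\bar\kappa$, and let $W$ be the state after $N_1=\lfloor2c_1H/J\rfloor$ records. Apply Lemma A.2 and Proposition A.5 to these records, and let $M\to\infty$. This gives $I(\beta;W)\le c_1H+o(H)$.

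The later records are independent of $W$ given $\beta$, and each adds at most $C$. By (A.7), the upper limit of the sensitivity is at most $c_1+(\alpha-2c_1/J)C$. As $c_1\uparrow\bar\kappa$, this tends to $1-C(\alpha_{\rm one}-\alpha)<1$.

(d) Here $c<1$, and we may assume $\eta\le1$. Fix $M_0$ with $c/M_0<\eta$. Group the blocks into $M_0$ parts of asymptotically equal size, and each part into $M$ segments of asymptotically equal size. This is possible because $K\to\infty$.

Let $G_k$ be the variable $G$ for part $k$, and let $\Pi^{(k)}$ be the reports from that part. They form a one-round transcript with at most $s^2r^{1-\eta+o(1)}$ bits. Proposition A.5, applied to part $k$ alone, gives
$$I(\beta;\Pi^{(k)}\mid G_k)\le AH/M+o(H).$$
Put $G=(G_1,\dots,G_{M_0})$. Given $(\beta,G_k)$, the reports $\Pi^{(k)}$ are independent of the other parts. The chain rule therefore gives
$$I(\beta;\Pi^{(1)},\dots,\Pi^{(M_0)}\mid G)\le\sum_kI(\beta;\Pi^{(k)}\mid G_k)\le M_0AH/M+o(H).$$
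Apply Lemma A.3 to the whole dataset with $\Lambda=\hat S$ and any $\lambda_1\in(c,1)$. Then let $M\to\infty$. ∎

**Lemma A.6.** Apply Step 3.3 to $n\sim\alpha'H$ records. Suppose that $\mathcal A$ lies in a set $\mathcal D$ that is independent of these records, with $|\mathcal D|\le sr^{\mu+o(1)}$ and $0<\mu<\alpha'C$. Suppose also that $P(|\mathcal A\cap S|\ge s')\to1$. Then, uniformly in $\beta_0$,
$$\frac{|\hat S\cap S|}s\ge\frac{\alpha'\{h(f_1)-h(f_\delta)\}-\mu}{\alpha'C-\mu}-o_P(1). \tag{A.12}$$
The same holds if the criterion is maximized to within $o(H)$.

**Proof.** This is the usual union bound over partial overlaps; compare Scarlett and Cevher (2017). Condition on $\mathcal D$. For $\mathbf b$ with $k\le s'$ nonzero entries, each $\pm s^{-1/2}$, put
$$\ell(\mathbf b)=\sum_i\log f_{1-k/s}(y_i-\mathbf x_i^\top\mathbf b).$$
Let $\mathbf b_S$ be $\mathbf b$ with its entries outside $S$ set to zero.

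Given the responses and the columns in $S$, normal convolution gives $E\exp\{\ell(\mathbf b)-\ell(\mathbf b_S)\}=1$. The number of vectors supported in $\mathcal D$ with $k'$ nonzero entries outside $S$ is at most
$$3^s2^{k'}|\mathcal D|^{k'}/k'!\le\exp\{\mu k'\log r+o(H)\}.$$
Markov's inequality now shows that, simultaneously for all these vectors and all $k'$,
$$\ell(\mathbf b)\le\ell(\mathbf b_S)+\mu k'\log r+o_P(H). \tag{A.13}$$

Next, $\ell(\mathbf b)=E\ell(\mathbf b)+o_P(H)$ uniformly over the at most $3^s=e^{o(n)}$ vectors supported in $S$. To see this, note that $f_v$ is bounded uniformly for $v\in[\delta,1]$. With Jensen's inequality, this gives $|\log f_v(t)|\le A_\delta(1+t^2)$ on that range. The residual is $\varepsilon_i+v_i$, where $v_i=\mathbf x_i^\top(\beta_0-\mathbf b)$ is normal with variance at most 4.

For fixed $T$, the summands restricted to $|\varepsilon_i|\le T$ are uniformly subexponential. Bernstein's inequality and a union bound apply to them. The remaining summands are bounded by a constant times $(1+\varepsilon_i^2+v_i^2)\mathbf 1(|\varepsilon_i|>T)$. The part involving $v_i^2$ is again subexponential, and the rest does not depend on $\mathbf b$. Both parts have means tending to zero as $T\to\infty$, which proves the claim.

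If $\mathbf b$ is supported on $\phi s$ elements of $S$, the residual has density $f_v$ for some $v\ge1-\phi$. Gibbs' inequality, together with the monotonicity and concavity of $h(f_v)$, gives
$$E\ell(\mathbf b)+nh(f_1)\le n\{h(f_1)-h(f_{1-\phi})\}\le n\phi C.$$
Let $\hat{\mathbf b}$ be the maximizer, and take $\phi=|\hat S\cap S|/s$. By (A.13),
$$\ell(\hat{\mathbf b})+nh(f_1)\le\{\alpha'C\phi+\mu(1-\phi)\}H+o_P(H).$$
With probability tending to one, the restriction of $\beta_0$ to $s'$ elements of $\mathcal A\cap S$ is a competitor. Hence the left side is at least $\alpha'\{h(f_1)-h(f_\delta)\}H-o_P(H)$. Rearranging gives (A.12). ∎

**Proof of Theorem 3.1.** The fraction on the right of (A.12) tends to one as $\delta\to0$. By a diagonal argument, Lemma A.6 gives consistency when $\delta\to0$ slowly enough. Taking $\mathcal A=\mathcal D=\{1,\dots,p\}$ and $\mu=1$ proves the assertion for unlimited memory.

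If $\alpha>2/J$, use (3.1) to choose $Q$ and $1<\rho<\alpha J_Q/2$. Lemma A.1 gives $E|\mathcal A\triangle S|=o(s)$. This proves consistency in (c), and in (a) and (b) when $\kappa\ge1$. Now let $\kappa<1$.

For (a), choose $Q$ and $\kappa<\rho<\min(1,\alpha J_Q/2)$. By Lemma A.1, with probability tending to one,
$$|\mathcal A|\le sr^{1-\rho},\qquad|\mathcal A\cap S|\ge s'. \tag{A.14}$$
Since $\alpha C>1$, Lemma A.6 applies with $\mathcal D=\{1,\dots,p\}$ and $\mu=1$.

For (b), write $\alpha=\alpha'+\alpha''$ with $\alpha'>2\kappa/J$ and $\alpha''>(1-\kappa)/C$. Screen on the first $\lfloor\alpha'H\rfloor$ records, with $\kappa<\rho<\min(1,\alpha'J_Q/2)$. Then (A.14) holds again. Apply Lemma A.6 to the remaining records, with $\mathcal D=\mathcal A$ and $\mu=1-\rho<\alpha''C$.

It remains to count bits. With probability tending to one, all data entries are at most $p$ in absolute value. The procedure outputs the empty set if this fails, or if Step 3.2 is reached with $|\mathcal A|>sr^{1-\rho}$.

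Round every stored number to a multiple of $p^{-10}$, so that it takes $O(\log p)$ bits. With probability tending to one, this changes every $T_j$ by less than $1/p$. It changes the search criterion by $o(1)$, because concavity and the quadratic bound on $\log f_v$ give $|(\log f_v)'(t)|\le A'_\delta(1+t^2)$.

Screening uses $O(p\log p)$ bits, which is $o(Np/K)$ by C4. The DC reports use $O(Kp\log p)\le Np^{1-\eta}$ bits for some $\eta>0$, again by C4. Step 3.2 uses $O(Nsr^{1-\rho}\log p)$ bits, which is $o(Np/K)$ because $\rho>\kappa$. ∎

## References

Bandeira, A. S., El Alaoui, A., Hopkins, S., Schramm, T., Wein, A. S. and Zadik, I. (2022). The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. NeurIPS.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. Journal of Functional Analysis, 22, 366–389.

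Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC.

Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. COLT.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. Journal of the Royal Statistical Society, Series B, 70, 849–911.

Fletcher, A. K., Rangan, S. and Goyal, V. K. (2009). Necessary and sufficient conditions for sparsity pattern recovery. IEEE Transactions on Information Theory, 55, 5758–5772.

Gamarnik, D. and Zadik, I. (2022). Sparse high-dimensional linear regression. Estimating squared error and a phase transition. Annals of Statistics, 50, 880–903.

Jiang, R., Hu, X., Yu, K. and Qian, W. (2018). Composite quantile regression for massive datasets. Statistics, 52, 980–1004.

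Joseph, A. and Barron, A. R. (2012). Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. IEEE Transactions on Information Theory, 58, 2541–2557.

Manoel, A., Krzakala, F., Tramel, E. W. and Zdeborová, L. (2017). Streaming Bayesian inference: theoretical limits and mini-batch approximate message-passing. arXiv:1706.00705.

OpenAI (2026). Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math.

Raz, R. (2017). A time-space lower bound for a large class of learning problems. FOCS.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. COLT.

Scarlett, J. and Cevher, V. (2017). Limits on support recovery with probabilistic models: an information-theoretic framework. IEEE Transactions on Information Theory, 63, 593–620.

Sharan, V., Sidford, A. and Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error. STOC, 890–901.

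Steinhardt, J. and Duchi, J. (2015). Minimax rates for memory-bounded sparse linear regression. COLT.

Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. IEEE Transactions on Information Theory, 55, 5728–5741.

Zou, H. and Yuan, M. (2008). Composite quantile regression and the oracle model selection theory. Annals of Statistics, 36, 1108–1126.
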